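# Lie Brackets and the Upper Gain Margin of Continuous Inverse Optimal Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an actuator gain a *continuous* inverse optimal safety filter can tolerate when the gain multiplies the overall control and the nominal command is an arbitrary signal with a given bound. For a smooth underactuated system with independent input fields and a radially unbounded barrier function $h$ whose critical points lie inside the safe set, no such filter has an infinite gain margin. If the input fields are also bracket generating, the worst-case violation tends to infinity with the gain.

We then quantify the margin for compact safe sets, assuming that $L_gh$ has nondegenerate zeros on the boundary and that the barrier condition is strict there. Among filters with control weight $R\succeq(2/\kappa)I$, the best upper margin for exact safety is linear in $\kappa$, with an explicit constant. Beyond it, Lie brackets decide the outcome. For involutive inputs, the best violation over all gains in $[1/2,\infty)$ is of order $\kappa^{-2}$, again with an explicit constant. If a bracket of length $r$ is transverse to the boundary at a zero of $L_gh$, and shorter brackets annihilate $h$ at all zeros near the boundary, the violation jumps from $O(\kappa^{-2})$ to order one at gains of order $\kappa^{r-1}$. For $r=2$ and barriers strictly concave along the inputs, we find the exact asymptotic threshold and a filter that attains it.

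## I. Introduction

### A. Inverse Optimal Safety Filters

A safety filter modifies a nominal command $u_0$ so that the state remains in a set $\mathcal S=\{h\ge0\}$ [1]. Krstic [2] showed that filters of the form
$$u=u_0+2R^{-1}(L_gh)^{\mathrm T}$$
solve an infinite-horizon game that rewards safety and charges $(u-u_0)^{\mathrm T}R(u-u_0)$ for the modification. In stabilization, the classical benefit of optimality is the gain margin $[1/2,\infty)$ [3], [4].

### B. Gain Margins for Safety

An uncertain actuator gain multiplies $u_0$ as well as the override, so the classical argument does not carry over. Lyu, Hong, Xie and Krstic [5] identified this difficulty and gave two kinds of results.

- They obtained margins for standard filters when $L_fh$ and $L_gh\,u_0$ have strict signs along the whole boundary.
- They obtained the margin $[1/2,\infty)$ without sign conditions by adding to $R^{-1}$ a term that contains $\max\{L_fh,0\}/|L_gh|^2$.

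Sign-dependent margins were extended to high-order adaptive filters in [6]. Filters for a prescribed bounded sector appear in [7]. For linear plants, [8] studies a gain acting on the override alone, and [9] studies margins of safe linear feedback.

### C. Problem and Motivation

Both results of [5] are affected by boundary points where $L_gh=0$. The strict sign conditions exclude such points, and the improved controller is unbounded near them when $L_fh>0$. These points are known to deactivate filters [10], and topology often forces them to exist; see [11], [12] for related obstructions. This raises two questions.

- How much gain can a continuous inverse optimal filter tolerate?
- When that gain is exceeded, is the violation small or large?

To our knowledge, neither question has been studied.

### D. Contributions

All results concern the worst case over bounded nominal commands.

- Under a global condition on $h$ (Assumption 1), no continuous inverse optimal filter for an underactuated system has an infinite margin. With bracket-generating inputs, the violation is unbounded in the gain (Theorem 1).
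- Under strictness and nondegeneracy (Assumption 2), we compute the best margin for exact safety (Theorem 2).
- Under Assumption 2 and the bracket conditions stated in the abstract, small violations persist up to gains of order $\kappa^{r-1}$ and no further (Theorem 3). For involutive inputs they persist for all gains, and we compute their optimal size (Theorem 4).
- For $r=2$, under an additional concavity condition, we determine the optimal threshold, including its constant (Theorem 5).

The proofs use classical tools: degree arguments as in [11], [12], motion along brackets [13], available storage [14], and perturbed test functions [15].

### E. Notation

All system data are smooth, and gradients are row vectors. The columns $g_1,\dots,g_m$ of $g$ are the brackets of length one. They are *bracket generating* if their iterated Lie brackets span $\mathbb R^n$ at every point. The flow of a vector field $Y$ is $e^{sY}$, and $s_+=\max\{s,0\}$. Constants, including those in $O(\cdot)$, do not depend on $\kappa$ or $\sigma$.

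## II. Preliminaries

### A. Safety Violation

Consider
$$\dot x=f(x)+g_w(x)w+\sigma g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
The gain $\sigma$ has nominal value one. The disturbance and the nominal command are measurable, with $|w|\le W$ and $|u_0|\le U$, where $W\ge0$ and $U>0$.

Let $\mathcal S=\{h\ge0\}$ and $\partial\mathcal S=\{h=0\}$. Write
$$a=L_fh-W|L_{g_w}h|,\qquad b=(L_gh)^{\mathrm T},\qquad B=(Db)\,g,$$
$$Z=\{b=0\},\qquad Z_0=Z\cap\partial\mathcal S .$$
Then $\dot h\ge a+\sigma b^{\mathrm T}u$, with equality for the worst $w$. Also $B_{ij}-B_{ji}=L_{[g_j,g_i]}h$.

**Definition 1.** Let $u=k(x,u_0)$ and let $\Sigma$ be a set of gains. The *violation* $\mathcal V(k,\Sigma)$ is the supremum of $-h(x(t))$ over all times and all solutions starting in $\mathcal S$, for all admissible $u_0,w$ and all locally bounded measurable $\sigma(t)\in\Sigma$. For a constant gain we write $\mathcal V(k,\sigma)$.

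Exact safety means $\mathcal V=0$.

### B. Filters and Their Authority

We recall the following from [2], in the form used in [5]. Let $\ell\gamma$ be the Legendre–Fenchel transform of a function $\gamma$ with $\gamma,\gamma'\in K_\infty$, and let $\alpha$ be of extended class $K_\infty$. Suppose
$$-\tfrac14l:=L_fh+b^{\mathrm T}u_0-\ell\gamma(2|L_{g_w}h|)+b^{\mathrm T}R^{-1}b\ge-\alpha(h). \tag{2}$$
Then, for $\sigma=1$, the control $u_0+2R^{-1}b$ is input-to-state safe and maximizes
$$\inf_w\lim_{t\to\infty}\Big[4h(x(t))+\int_0^t\big(l-(u-u_0)^{\mathrm T}R(u-u_0)+4\gamma(|w|/2)\big)d\tau\Big].$$
As for quadratic-program filters, $R^{-1}$ may be singular, which represents an infinite penalty.

**Definition 2.** A *filter* is a continuous map
$$k(x,u_0)=u_0+K(x,u_0)\,b(x),\qquad K=2R^{-1}=K^{\mathrm T}\succeq0,$$
defined for $|u_0|\le U$. The matrix $K$ need not be continuous. The filter has *authority* $\kappa$, written $k\in\mathcal K_\kappa$, if $K\preceq\kappa I$.

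Our negative results hold for every filter, whether or not it satisfies (2). Our designs satisfy (2) on a fixed neighborhood of $\mathcal S$.

A vector $e$ equals $Kb$ for some $0\preceq K\preceq\kappa I$ if and only if
$$|e-\kappa b/2|\le\kappa|b|/2. \tag{3}$$
Necessity follows from $\|K-\kappa I/2\|\le\kappa/2$. Conversely, (3) reads $|e|^2\le\kappa b^{\mathrm T}e$, so $K=ee^{\mathrm T}/b^{\mathrm T}e$ works when $e\ne0$, and $K=0$ works otherwise.

### C. Controls That No Filter Can Block

Throughout, set
$$\varepsilon=U/\kappa,\qquad N(p,v)=|v-p/2|+|p|/2 .$$
The function $N$ is a norm on $\mathbb R^{2m}$, and $N(p,v)\le|p|+|v|$.

**Lemma 1.** Let $k$ be a filter and let $(x(\cdot),u(\cdot))$ solve (1). Then $u=k(x,u_0)$ almost everywhere for some admissible $u_0(\cdot)$, provided that one of the following holds at each time:

1. $|u|+\max_{|u_0|\le U}|k(x,u_0)-u_0|\le U$;
2. $k\in\mathcal K_\kappa$ and $N(b(x)/\varepsilon,\,u/U)\le1$.

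**Proof.** The continuous map $u_0\mapsto u-(k(x,u_0)-u_0)$ sends the ball $|u_0|\le U$ into itself; in the second case this follows from (3). A Brouwer fixed point satisfies $k(x,u_0)=u$. Filippov's selection lemma [16] gives a measurable choice. ∎

## III. Loss of the Infinite Gain Margin

**Assumption 1.** We have $\operatorname{rank}g(x)=m$ for all $x$, with $1\le m<n$. Moreover, $h(x)\to-\infty$ as $|x|\to\infty$, and $\nabla h\ne0$ on $\{h\le0\}$.

If (2) holds globally, then $\nabla h\neq0$ on $\{h<0\}$ automatically.

**Theorem 1.** Under Assumption 1, the following hold for every filter $k$ and every $U>0$.

1. $\mathcal V(k,\sigma)>0$ for all sufficiently large $\sigma$. A constant nominal command causes the violation.
2. If the input fields are bracket generating, then $\mathcal V(k,\sigma)\to\infty$ as $\sigma\to\infty$.

**Lemma 2.** Under Assumption 1, let $O\supseteq\{h>0\}$ be bounded and open, and let $\xi$ be a continuous nowhere-zero vector field on $\mathbb R^n$. Then $\nabla h^{\mathrm T}$ is parallel to $\xi$ at some point of $\partial O$.

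**Proof.** The gradient of a coercive $C^1$ function with a bounded critical set has degree one on large balls [17]. Applying this to $-h$ and using excision gives $\deg(\nabla h^{\mathrm T},O,0)=(-1)^n$. If the two fields were nowhere parallel on $\partial O$, linear interpolation would show that this degree equals $\deg(\xi,O,0)=0$. ∎

**Proof of Theorem 1.** Take $w=0$. Vector bundles over $\mathbb R^n$ are trivial, so there is a nowhere-zero continuous field $\xi$ with $\xi^{\mathrm T}g=0$.

*Part 1.* We first show that $\partial\mathcal S\setminus Z$ is not closed. Suppose it is, so that it is compact. On this set $\nabla h^{\mathrm T}$ is not parallel to $\xi$, hence not to $\xi+\eta g_1$ for small $\eta>0$. On $Z_0$ the nonzero gradient is orthogonal to $g_1$, whereas $\xi+\eta g_1$ is not. This contradicts Lemma 2 with $O=\{h>0\}$.

Thus there are $x_i\in\partial\mathcal S\setminus Z$ with $x_i\to\bar x\in Z_0$ and $b(x_i)/|b(x_i)|\to e$. Let $u_0=-Ue$. By continuity, $k(x_i,u_0)\to k(\bar x,u_0)=u_0$. Hence $b(x_i)^{\mathrm T}k(x_i,u_0)<0$ for some $i$. At that point, $\dot h<0$ for all large $\sigma$.

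*Part 2.* The set
$$\mathcal N=\Big\{x:\max_{|u_0|\le U}|k(x,u_0)-u_0|<U/2\Big\}$$
is open and contains $Z$. Let $\mathcal N_0$ be the union of its components that meet $\mathcal S$.

Suppose $\mathcal N_0$ is bounded. Then $\mathcal S\cup(Z\cap\mathcal N_0)$ is compact and disjoint from the closed set $Z\setminus\mathcal N_0$. A small open neighborhood $O$ of it satisfies $\partial O\cap Z=\emptyset$, contradicting Lemma 2. Therefore $\mathcal N_0$ is unbounded, and $h$ is unbounded below on it.

Fix $x_1\in\mathcal N_0$ and a point $x_0\in\mathcal S$ in the same component. By the Chow–Rashevskii theorem [13], a piecewise constant control $v$ with $|v|\le U/2$ steers $x'=g(x)v$ from $x_0$ to $x_1$ within that component.

In the time $\tau=\sigma t$, system (1) reads $x'=f/\sigma+gv$. For all large $\sigma$, its solution stays in $\mathcal N$ and ends where $h\le h(x_1)+1$. By Lemma 1 it is a closed-loop solution. Hence $\liminf_{\sigma\to\infty}\mathcal V(k,\sigma)\ge-h(x_1)-1$, and $x_1$ was arbitrary. ∎

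**Remark 1.** The proof uses only continuity and the identity $k=u_0$ on $Z$. It therefore covers every continuous minimal-deviation filter whose constraint is inactive on $Z$. It does not apply to the improved controller of [5], which is unbounded near points of $Z$ where $L_fh>0$.

## IV. Gain Margin for Exact Safety

From now on, Assumption 1 is replaced by a condition near the boundary.

**Assumption 2.** The set $\{h\ge-\delta\}$ is compact for some $\delta>0$, and $Z_0\neq\emptyset$. On $Z_0$, we have $a>0$ and $\det B\ne0$.

The inequality $a>0$ is the strict control barrier condition. The matrix $B$ is nonsingular, for example, when $g$ is constant of rank $m$ and $h$ has a negative definite Hessian.

Let $a_0=\min_{Z_0}a$. Choose $\delta_0,\beta>0$ such that $\mathcal C=\{|h|\le\delta_0\}$ is compact and $a\ge a_0/2$ on $\mathcal C\cap\{|b|\le\beta\}$.

### A. Two Filters

Define
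$$k_\kappa=u_0+\kappa b,\qquad k^\sharp_\kappa=\frac\kappa2\,b+\Big(1-\frac{\kappa|b|}{2U}\Big)_+u_0 . \tag{4}$$
Both belong to $\mathcal K_\kappa$ by (3). Each satisfies $b^{\mathrm T}k\ge0$ when $|b|\ge\varepsilon$, and
$$b^{\mathrm T}k\ge\kappa|b|^2/2,\qquad |k|\le2\kappa|b|\qquad\text{when }|b|\ge2\varepsilon. \tag{5}$$
Treating $|b|\le\beta$ and $|b|>\beta$ separately, we obtain, for large $\kappa$,
$$a+\sigma b^{\mathrm T}k>0\qquad\text{when }x\in\mathcal C,\ |b|\ge\varepsilon,\ \sigma\ge1/2. \tag{6}$$

In the same way, for large $\kappa$ and $x\in\mathcal C$,
$$L_fh+\tfrac12b^{\mathrm T}(u_0+k)\ge a+\kappa|b|^2/4-U|b|\ge a_0/4 .$$
Hence (2) holds on $\{h\ge-\delta_0\}$, with $\gamma$ a sufficiently large quadratic and $\alpha$ piecewise linear.

The violation depends only on the values of $k$ on $\{h\le0\}$. The override can therefore be faded out inside $\mathcal S$, so that $k=u_0$ on any prescribed compact subset of the interior. This leaves $\mathcal V$ unchanged and preserves (2) with a different $\alpha$.

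### B. The Best Margin

**Theorem 2.** Under Assumption 2, let
$$\bar\sigma(\kappa)=\inf\Big\{\frac{a(x)}{|b(x)|\,(U-\kappa|b(x)|)}:\ x\in\partial\mathcal S,\ 0<|b(x)|<\varepsilon\Big\}.$$
For all sufficiently large $\kappa$:

1. $\mathcal V(k,\sigma)>0$ for every $k\in\mathcal K_\kappa$ and every $\sigma>\bar\sigma(\kappa)$;
2. $\mathcal V(k_\kappa,[1/2,\sigma_2])=0$ whenever $1/2\le\sigma_2<\bar\sigma(\kappa)$;
3. $\bar\sigma(\kappa)=4a_0\kappa/U^2+O(1)$.

**Proof.** *Part 1.* Choose a boundary point at which the quotient is less than $\sigma$. With $u_0=-Ub/|b|$ and the worst $w$, we have $\dot h\le a-\sigma|b|(U-\kappa|b|)<0$ there.

*Part 2.* Under $k_\kappa$, we have $\dot h\ge a-\sigma|b|(U-\kappa|b|)$. On $\partial\mathcal S\times[1/2,\sigma_2]$ the right side is positive. This follows from Assumption 2 when $b=0$, from the definition of $\bar\sigma$ when $0<|b|<\varepsilon$, and from (6) otherwise. By compactness it is positive near $\partial\mathcal S$, so no solution leaves $\mathcal S$.

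*Part 3.* On $Z_0$, the columns of $g$ are tangent to $\partial\mathcal S$ and $(Db)g$ is invertible. Thus $b|_{\partial\mathcal S}$ is a submersion there. Boundary points with $|b|<\varepsilon$ lie within $O(\varepsilon)$ of $Z_0$, and every such value of $b$ is taken on $\partial\mathcal S$ within $O(\varepsilon)$ of each point of $Z_0$. The function $a$ is locally Lipschitz, and the denominator has maximum $U^2/(4\kappa)$ at $|b|=\varepsilon/2$. The estimate follows. ∎

**Remark 2.** The finite margin is caused by the inverse optimal form. Under Assumption 2, the smooth controller $\chi(h)u_0+\kappa b$, with $\chi=0$ on a neighborhood of $(-\infty,0]$, is safe for all $\sigma\ge1/2$ once $\kappa$ is large. It discards $u_0$ at points where $b=0$, which Definition 2 does not allow.

## V. Gain Margins with Small Violation

Inside the tube $|b|<\varepsilon$, Lemma 1 lets the nominal command move the state along every input direction. A single crossing of the tube changes $h$ by only $O(\varepsilon^2)$. This section determines when such losses can accumulate.

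### A. The Order of the Margin

**Theorem 3.** Let Assumption 2 hold and let $r\ge2$.

1. Suppose $L_Xh=0$ at all points of $Z$ near $Z_0$, for every input bracket $X$ of length less than $r$. Then there are $c,C>0$ such that, for large $\kappa$,
$$\mathcal V\big(k_\kappa,[1/2,c\kappa^{r-1}]\big)\le C\kappa^{-2}.$$
2. Suppose $L_Xh\neq0$ at a point of $Z_0$, for some input bracket $X$ of length $r$. Then there are $c',\delta>0$ such that, for large $\kappa$,
$$\mathcal V(k,\sigma)\ge\delta\qquad\text{for all }k\in\mathcal K_\kappa,\ \ \sigma\ge c'\kappa^{r-1}.$$

For $r=2$ the hypothesis of part 1 always holds. The proof needs three lemmas, all under Assumption 2, which are proved in Appendices I–III.

Call $[t_0,t_1]$, with $t_0<t_1$, a *$C_0$-excursion* if $h(x(t_0))=0$ and $-C_0\varepsilon^2\le h<0$ on $(t_0,t_1]$. We abbreviate $h(x(t))$ to $h(t)$, and similarly for other functions.

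**Lemma 3.** For each $C_0$ there is $M$ such that the following holds for large $\kappa$, either filter in (4), and any $\sigma(t)\ge1/2$. On every $C_0$-excursion, $|b|\le M\varepsilon$ and $|b(t_0)|\le\varepsilon$. Moreover, some $t_2\in[t_0,t_1]$ satisfies $|b(t_2)|\le\varepsilon$ and $h(t_2)\le h(t_1)$.

**Lemma 4.** Near $Z_0$ there is a smooth retraction $\pi$ onto $Z$ such that $H=h\circ\pi$ satisfies $\nabla H=\nabla h$ on $Z$ and
$$q:=h-H=\tfrac12b^{\mathrm T}B(\pi(x))^{-1}b+O(|b|^3). \tag{7}$$
Under the hypothesis of Theorem 3(1), $L_gH=O(|b|^{r-1})$. If the input distribution is involutive near $Z_0$, then $(D\pi)g=0$.

For $z_*\in Z_0$, a *loop* is a piecewise constant $v:[0,T]\to\mathbb R^m$ such that $p(\tau)=B(z_*)\int_0^\tau v$ satisfies $p(T)=0$ and $\sup_\tau N(p,v)<1$.

**Lemma 5.** Let $v$ be a loop at $z_*$ and let $r\ge2$. Suppose the solution of $x'=\varepsilon g(x)v(\tau)$ with $x(0)=z$ satisfies
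$$x(T)=z+\varepsilon^rE(z)+O(\varepsilon^{r+1})$$
uniformly for $z$ near $z_*$, where $E$ is smooth and $L_Eh(z_*)=-T\lambda<0$. If $c>a(z_*)/(\lambda U^r)$, then there is $\delta>0$ such that $\mathcal V(k,\sigma)\ge\delta$ for all large $\kappa$, all $k\in\mathcal K_\kappa$ and all $\sigma\ge c\kappa^{r-1}$.

**Proof of Theorem 3.** *Part 1.* Let $C_0=1+\max_{Z_0}\|B^{-1}\|$, and take $M$ from Lemma 3. As $\kappa\to\infty$, the $C_0$-excursions approach $Z_0$ uniformly. On them $|k_\kappa|\le(1+M)U$, so Lemma 4 gives
$$\dot H\ge a_0-o(1)-C_1\sigma\varepsilon^{r-1}\ge a_0/2 \tag{8}$$
for $\sigma\le c\kappa^{r-1}$, if $c$ is small and $\kappa$ is large. Hence $H(t_2)\ge H(t_0)=-q(t_0)$, and
$$-h(t_1)\le-h(t_2)\le q(t_0)-q(t_2). \tag{9}$$
By (7), the right side is at most $(C_0-1+o(1))\varepsilon^2$.

If a solution from $\mathcal S$ reached the level $-C_0\varepsilon^2$, the first such time would end a $C_0$-excursion that violates (9). Thus $\mathcal V\le C_0\varepsilon^2$.

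*Part 2.* By the Jacobi identity we may assume that $X$ is a nested bracket. The commutator formula for flows [13] gives a piecewise constant zero-mean control with $x(T)=z+\varepsilon^rX(z)+O(\varepsilon^{r+1})$. Reversing the path replaces $X$ by $-X$, so we may assume $L_Xh(z_*)<0$.

Multiply the control by a small $\theta>0$, so that $\sup(|p|+|v|)<1$. This gives a loop with $E=\theta^rX$, and Lemma 5 applies. ∎

**Example 1.** Let $W=0$, $h=(1-|x|^2)/2$, and
$$\dot x_1=\sigma u_1,\qquad\dot x_2=\sigma u_2,\qquad\dot x_3=-x_3+\sigma x_1^{r-1}u_2 .$$
Here $Z$ is the $x_3$-axis and Assumption 2 holds. Brackets of length $j$, $2\le j\le r$, are multiples of $x_1^{r-j}\partial/\partial x_3$, and one of length $r$ is nonzero. Both parts of Theorem 3 apply, so every exponent $r-1\ge1$ occurs.

### B. Involutive Inputs

The involutive case includes single-input systems and systems with constant $g$. For a symmetric nonsingular $B$, let
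$$\Gamma(B)=\max_{|p|\le1}\tfrac12p^{\mathrm T}B^{-1}p-\min_{|p|\le1}\tfrac12p^{\mathrm T}B^{-1}p .$$

**Theorem 4.** Let Assumption 2 hold, and let the input distribution be involutive near $Z_0$. Then $B$ is symmetric on $Z_0$, and
$$\lim_{\kappa\to\infty}\kappa^2\inf_{k\in\mathcal K_\kappa}\mathcal V\big(k,[1/2,\infty)\big)=U^2\max_{Z_0}\Gamma(B).$$
The constant-weight filter $k_\kappa$ attains this limit.

**Proof.** Symmetry holds because $L_{[g_i,g_j]}h=0$ on $Z_0$.

*Upper bound.* Now $L_gH=0$, so (8) and (9) hold for every $\sigma(t)\ge1/2$. As before, the level $-C_0\varepsilon^2$ is never reached, so every time at which $h<0$ ends a $C_0$-excursion.

On such an excursion, $H=O(\varepsilon^2)$ and $\dot H\ge a_0/2$, so its duration is $O(\varepsilon^2)$. Since $(D\pi)g=0$, the speed of $\pi(x(t))$ is bounded independently of $\sigma$ and $\kappa$. Thus $\pi(x(t_0))$ and $\pi(x(t_2))$ lie within $o(1)$ of a common point of $Z_0$. By (7) and (9),
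$$-h(t_1)\le\big(\max_{Z_0}\Gamma(B)+o(1)\big)\varepsilon^2.$$

*Lower bound.* Fix $z\in Z_0$ and $|p_0|,|p_1|<1$, and write $B=B(z)$. As in Theorem 2, choose $x_0\in\partial\mathcal S$ with $b(x_0)=\varepsilon p_0$ and $x_0=z+O(\varepsilon)$. Follow $x'=\varepsilon g(x)B^{-1}(p_1-p_0)$ for $s\in[0,1]$. Along this arc,
$$b=\varepsilon\big((1-s)p_0+sp_1\big)+O(\varepsilon^2).$$
Hence $|b|<\varepsilon$ for large $\kappa$, and the arc ends at
$$h=\tfrac12\varepsilon^2\big(p_1^{\mathrm T}B^{-1}p_1-p_0^{\mathrm T}B^{-1}p_0\big)+O(\varepsilon^3).$$
Reparametrize the arc with a control so small that $|u|+\kappa|b|<U$. As $\sigma\to\infty$, the corresponding solution of (1) converges to the arc in the time $\sigma t$. By Lemma 1, for large $\sigma$ it is a closed-loop solution for every $k\in\mathcal K_\kappa$. Optimizing over $z,p_0,p_1$ completes the proof. ∎

**Remark 3.** The orders in Theorems 2–4 also hold with the Lipschitz constant in place of $\kappa$. A filter that is $L$-Lipschitz in $x$ near $Z_0$ satisfies $|k-u_0|\le CL|b|$ there. The negative statements need only this bound and condition 1 of Lemma 1. Conversely, $k_\kappa$ is $O(\kappa)$-Lipschitz on compact sets.

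### C. The Sharp Threshold for First Brackets

For a nonsingular $B$, define the largest mean loss over loops,
$$\Lambda(B)=\sup\Big\{-\frac1T\int_0^Tp^{\mathrm T}v\,d\tau:\ p'=Bv,\ \ p(0)=p(T)=0,\ \ \sup_\tau N(p,v)<1\Big\},$$
where $T>0$ is free and $v$ is piecewise constant.

When $N(p,v)\le1$,
$$-p^{\mathrm T}v\le|p|(1-|p|), \tag{10}$$
so $0\le\Lambda\le1/4$. With $y=B^{-1}p$, the integral equals $\oint(By)^{\mathrm T}dy$. Hence $\Lambda(B)=0$ exactly when $B$ is symmetric. Put
$$c^*=\inf_{z\in Z_0}\frac{a(z)}{U^2\Lambda(B(z))}\in\Big[\frac{4a_0}{U^2},\infty\Big].$$

**Theorem 5.** Let Assumption 2 hold.

1. If $c>c^*$, there is $\delta>0$ such that $\mathcal V(k,\sigma)\ge\delta$ for all large $\kappa$, all $k\in\mathcal K_\kappa$ and all $\sigma\ge c\kappa$.
2. If $0<c<c^*$ and $B+B^{\mathrm T}\prec0$ on $Z_0$, then $\mathcal V(k^\sharp_\kappa,[1/2,c\kappa])=O(\kappa^{-2})$.

The filter $k^\sharp_\kappa$ is extremal for the following reason. With $p=b/\varepsilon$ and $v=k_\kappa^\sharp/U$, the pair $(p,v)$ lies in
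$$\mathcal G=\{N(p,v)\le1\}\cup\{(p,p/2):|p|\ge2\}.$$
For $|p|\le2$, this filter passes only the controls that, by Lemma 1, every filter of the same authority must pass.

**Lemma 6.** Let $B+B^{\mathrm T}\prec0$ and $\lambda>\Lambda(B)$. There is a smooth $\phi:\mathbb R^m\to\mathbb R$ such that
$$\nabla\phi(p)B'v+p^{\mathrm T}v\ge-\lambda$$
for all $(p,v)\in\mathcal G$ and all matrices $B'$ near $B$.

The proof is in Appendix IV.

**Proof of Theorem 5.** *Part 1.* Choose $z_*\in Z_0$ and a loop whose mean loss $\lambda$ satisfies $cU^2\lambda>a(z_*)$. Since $\int_0^Tv=0$, Taylor expansion in $\varepsilon$ gives $x(T)=z+\varepsilon^2E(z)+O(\varepsilon^3)$. Along the solution from $z_*$,
$$h'=\varepsilon b^{\mathrm T}v=\varepsilon^2p^{\mathrm T}v+O(\varepsilon^3).$$
Thus $L_Eh(z_*)=-T\lambda$, and Lemma 5 applies with $r=2$.

*Part 2.* For each $z\in Z_0$, apply Lemma 6 with $\Lambda(B(z))<\lambda_z<a(z)/(cU^2)$. Compactness gives finitely many open sets $O_j$ covering $Z_0$, with data $\phi_j,\lambda_j$ and a constant $\theta>0$. For $x\in O_j$, the inequality of Lemma 6 holds with $B'=B(x)$, and $a(x)-cU^2\lambda_j\ge\theta$.

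Take a subordinate partition of unity $\chi_j$ near $Z_0$, and set
$$\Phi(x,p)=\sum_j\chi_j(x)\phi_j(p),\qquad\tilde h(x)=h(x)+\varepsilon^2\Phi\big(x,b(x)/\varepsilon\big).$$
Let $C_0=1+2\max_j\max_{|p|\le1}|\phi_j(p)|$. On a $C_0$-excursion, Lemma 3 gives $|p|\le M$, and $x$ is near $Z_0$. Since $\sigma U\varepsilon\le cU^2$, we obtain, for large $\kappa$,
$$\dot{\tilde h}\ge a+\sigma U\varepsilon\big(p^{\mathrm T}v+\nabla_p\Phi\,B(x)v\big)-O(\varepsilon+\sigma\varepsilon^2)\ge\theta-O(\varepsilon)>0 .$$
Since $|p|\le1$ at $t_0$ and $t_2$, it follows that
$$-h(t_1)\le-h(t_2)\le(C_0-1)\varepsilon^2.$$
The level $-C_0\varepsilon^2$ is therefore never reached. ∎

**Example 2.** Let $W=0$, $h=(1-|x|^2)/2$, and
$$\dot x_1=\sigma u_1,\qquad\dot x_2=\sigma u_2,\qquad\dot x_3=-x_3+\sigma\omega(x_1u_2-x_2u_1).$$
The set $Z_0$ consists of the two poles, where $a=1$. Identifying $\mathbb R^2$ with $\mathbb C$, the matrix $B$ at the poles is multiplication by $-(1\pm i\omega)$. Both assumptions hold, and $B+B^{\mathrm T}\prec0$. We claim that
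$$\Lambda(B)=\max_{0\le t\le1}\frac{st(1-t^2)}{1+st},\qquad s=\frac{|\omega|}{\sqrt{1+\omega^2}}. \tag{11}$$

Along a loop, write $\rho=|p|$ and $v=\nu p/|p|$, with $\nu=v$ when $p=0$. The loss is $-\rho\operatorname{Re}\nu$, and $\rho'=\operatorname{Re}(B\nu)$ almost everywhere. The constraint gives $|\nu|^2-\rho\operatorname{Re}\nu+\rho\le1$.

Let $\hat\nu(\rho)$ be the conditional time average of $\nu$ given $\rho$. By convexity it satisfies the same constraint. Since $\int\chi(\rho)\rho'\,d\tau=0$ for every continuous $\chi$, we have $\operatorname{Re}(B\hat\nu)=0$, and so $|\operatorname{Re}\hat\nu|=s|\hat\nu|$.

With $t=|\hat\nu|$, a positive conditional loss therefore equals $s\rho t$, where $t^2+s\rho t+\rho\le1$. This proves the upper bound in (11). The maximizing constants $(\rho,\nu)$ describe a circle of radius $\rho<1$. Shrinking it slightly, approximating it by a polygon, traversing it many times and joining it to the origin proves equality.

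The best margin for exact safety is $4\kappa/U^2+O(1)$ for every $\omega$, but the behavior beyond it depends on $\omega$.

- For $\omega=0$, the best violation over all gains in $[1/2,\infty)$ is asymptotic to $U^2/(2\kappa^2)$.
- For $\omega=1$, (11) gives $\Lambda=3\sqrt3-5$. Thus $c^*=(5+3\sqrt3)/(2U^2)\approx5.10/U^2$.
- As $\omega\to0$, we have $c^*\sim3\sqrt3/(2|\omega|U^2)$. For every $\omega\ne0$, however, the violation of every filter tends to infinity with $\sigma$, by Theorem 1.

## VI. Conclusion

Under Assumption 1, continuity, inverse optimality and an infinite gain margin are incompatible. Under Assumption 2, the best margin for exact safety grows linearly with the authority of the filter. Exceeding it causes only a small violation for involutive inputs, while a transverse Lie bracket lets the nominal command accumulate a violation of order one.

Two cases remain open. When $B+B^{\mathrm T}$ is not negative definite, we have shown only that the threshold constant lies between $4a_0/U^2$ and $c^*$. When $B$ is singular somewhere on $Z_0$, Theorems 2–5 do not apply.

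## Appendix I: Proof of Lemma 3

For large $\kappa$ the excursion lies in $\mathcal C$. By (6), $h$ increases wherever $|b|\ge\varepsilon$. Hence $|b(t_0)|\le\varepsilon$, and $t_2$ can be taken as the last time at which $|b|\le\varepsilon$.

Suppose $|b|$ passes from $2\varepsilon$ to $M\varepsilon$ while staying between these values. For large $\kappa$ we have $M\varepsilon\le\beta$, so $a>0$ during the passage. Also $\sigma\kappa|b|\ge U$. By (5),
$$\dot h\ge\varepsilon\,\sigma\kappa|b|,\qquad|\dot b|\le C_1(1+\sigma|k|)\le C_2\,\sigma\kappa|b|,$$
where $C_2$ does not depend on $M$ or $C_0$. The passage therefore raises $h$ by at least $(M-2)\varepsilon^2/C_2$. For $M=3+C_0C_2$ this exceeds $C_0\varepsilon^2$, which is impossible on a $C_0$-excursion. ∎

## Appendix II: Proof of Lemma 4

Since $B$ is invertible, $Z$ is a submanifold near $Z_0$, and $T_zZ\oplus g(z)\mathbb R^m=\mathbb R^n$. Put $Y=\sum_iy_ig_i$. The map $(z,y)\mapsto x=e^Y(z)$ is a diffeomorphism from a neighborhood of $Z_0\times\{0\}$ in $Z\times\mathbb R^m$ onto a neighborhood of $Z_0$. Define $\pi(x)=z$.

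On $Z$, the gradients of $H$ and $h$ agree on $T_zZ$ and both annihilate $g(z)$, so they are equal. The expansions
$$b(x)=B(z)y+O(|y|^2),\qquad h(x)=h(z)+\tfrac12y^{\mathrm T}B(z)y+O(|y|^3)$$
give $|y|=O(|b|)$ and (7).

Next let
$$G_j(s)=\big(De^{sY}(z)\big)^{-1}g_j\big(e^{sY}(z)\big).$$
Its Taylor terms are $s^i(\operatorname{ad}_Y^ig_j)(z)/i!$. The bracket hypothesis gives $\nabla h(z)G_j(s)=O(|y|^{r-1})$ for $s\in[0,1]$. Variation of constants gives
$$\frac{\partial x}{\partial y_j}=De^Y(z)\int_0^1G_j(s)\,ds .$$
Since $H(e^Y(z))=h(z)$, the covector $\zeta=\nabla H(x)De^Y(z)$ agrees with $\nabla h(z)$ on $T_zZ$ and annihilates the vectors $\int_0^1G_j=g_j(z)+O(|y|)$. These vectors span a complement of $T_zZ$, uniformly near $Z_0$. Hence $\zeta=\nabla h(z)+O(|y|^{r-1})$, and
$$L_{g_j}H(x)=\zeta G_j(1)=O(|b|^{r-1}).$$

In the involutive case, $y\mapsto e^Y(z)$ parametrizes an open piece of the leaf through $z$, by the Frobenius theorem. Thus $(D\pi)g=0$. ∎

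## Appendix III: Proof of Lemma 5

Fix a constant admissible $w$ such that $F=f+g_ww$ satisfies $L_Fh(z_*)=a(z_*)$. Use the time $\tau=\sigma Ut/\varepsilon$ and the control $u=U(v+\mu/\varepsilon)$, where $\mu\in\mathbb R^m$ is constant. Then (1) becomes
$$x'=\varepsilon gv+g\mu+\eta F,\qquad0<\eta=\frac{\varepsilon}{\sigma U}\le\frac{\varepsilon^r}{cU^r}.$$
Start at $z\in Z$ with $|z-z_*|\le\varrho$, where $\varrho$ is small and independent of $\kappa$.

*Step 1: Returning to $Z$.* The endpoint $x(T)$ is smooth in $(z,\varepsilon,\eta,\mu)$. At $\varepsilon=\eta=0$ and $\mu=0$, the derivative of $b(x(T))$ with respect to $\mu$ is $TB(z)$, which is invertible. For $\mu=0$ we have $b(x(T))=O(\varepsilon^r)$. The implicit function theorem therefore gives $\mu=O(\varepsilon^r)$ with $x(T)\in Z$. For this choice,
$$x(T)=z+\varepsilon^rE(z)+T\eta F(z)+Tg(z)\mu+O(\varepsilon^{r+1}).$$

*Step 2: The loss per cycle.* Since $\nabla h(z)g(z)=0$,
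$$h(x(T))-h(z)\le T\varepsilon^r\Big(-\lambda+\frac{a(z_*)}{cU^r}+O(\varrho+\varepsilon)\Big)\le-\theta\varepsilon^r$$
for some $\theta>0$, when $\varrho$ and $\varepsilon$ are small. Also $|x(T)-z|\le C\varepsilon^r$.

*Step 3: Realizing the cycle.* Along the cycle, $b/\varepsilon=p+O(\varrho+\varepsilon)$ and $u/U=v+O(\varepsilon)$. Since $\sup N(p,v)<1$, condition 2 of Lemma 1 holds for small $\varrho$ and $\varepsilon$. The cycle is thus a closed-loop solution for every $k\in\mathcal K_\kappa$.

Starting at $z_*$, the cycle can be repeated at least $\varrho/(C\varepsilon^r)$ times. Hence $\mathcal V(k,\sigma)\ge\theta\varrho/C$. ∎

## Appendix IV: Proof of Lemma 6

Choose $\lambda'$ with $\Lambda(B)<\lambda'<\min\{\lambda,1\}$. Call $(p,v)$ a *path* if $v$ is piecewise constant, $p'=Bv$ and $\sup N(p,v)<1$. For $|p_0|<2$, define the available storage
$$\psi(p_0)=\sup\int_0^T(-p^{\mathrm T}v-\lambda')\,d\tau,$$
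over all paths starting at $p_0$, with $T=0$ allowed.

*Step 1: $\psi$ is bounded.* By (10), the integrand is negative where $|p|>1-\lambda'$. To bound the integral from above, we may therefore trim the path so that both endpoints satisfy $|p|\le1-\lambda'$.

Join the endpoints to the origin by straight segments with $|v|=\lambda'/2$. These are paths of duration at most $2\|B^{-1}\|/\lambda'$, on which the integrand has absolute value at most $2$. The integral over the resulting loop is nonpositive, because $\lambda'>\Lambda(B)$. Hence $0\le\psi\le8\|B^{-1}\|/\lambda'$.

Small translates of paths are paths, so $\psi$ is lower semicontinuous, hence measurable.

*Step 2: Smoothing.* Choose $\theta\in(0,1)$ with $\lambda'/\theta^2<\lambda$. On compact subsets of $\{N<1\}$ and for small $s>0$, concatenation gives
$$\psi(p+sBv)-\psi(p)\le\int_0^s\big((p+\tau Bv)^{\mathrm T}v+\lambda'\big)d\tau .$$
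Convolve in $p$ with a nonnegative even mollifier of small support, divide by $s$, and let $s\to0$. The mollified function $\tilde\psi$ satisfies
$$\nabla\tilde\psi(p)Bv\le p^{\mathrm T}v+\lambda'\qquad\text{on }\{N\le\theta\}.$$
Thus $\phi_0(p)=-\theta^{-2}\tilde\psi(\theta p)$ satisfies
$$\nabla\phi_0(p)Bv+p^{\mathrm T}v>-\lambda\qquad\text{on }\{N\le1\}. \tag{12}$$
Extend $\phi_0$ from a neighborhood of $\{|p|\le2\}$ to a smooth function with compact support.

*Step 3: The outer region.* Let $\vartheta$ be smooth, zero on $(-\infty,4]$, with $\vartheta'>0$ on $(4,\infty)$. Put
$$\phi(p)=\phi_0(p)-L\vartheta(|p|^2).$$
For $v=p/2$, the added term contributes $-L\vartheta'(|p|^2)\,p^{\mathrm T}Bp\ge0$.

By continuity, (12) persists for $v=p/2$ slightly beyond $|p|=2$. On the remaining compact part of the support of $\phi_0$, a large $L$ makes the inequality strict. It is then strict on the compact set $\{(p,v)\in\mathcal G:\ |p|\le2\text{ or }p\in\operatorname{supp}\phi_0\}$, so it persists there for $B'$ near $B$. On the rest of $\mathcal G$, both terms are nonnegative whenever $B'+B'^{\mathrm T}\prec0$. ∎

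## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[2] M. Krstic, "Inverse optimal safety filters," *IEEE Trans. Autom. Control*, 2024.

[3] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, 1964.

[4] R. Sepulchre, M. Janković, and P. V. Kokotović, *Constructive Nonlinear Control*. Springer, 1997.

[5] Z. Lyu, Y. Hong, L. Xie, and M. Krstic, "Safety margins of inverse optimal ISSf controllers," arXiv:2510.26397, 2025.

[6] K. Lu, Z. Lyu, M. Xu, C. Zhou, D. Huang, M. H. Ang Jr, and H. Yu, "High-order adaptive inverse optimal safety filters for uncertain robotic manipulators," arXiv:2612.26747, 2026.

[7] J. Buch, S.-C. Liao, and P. Seiler, "Robust control barrier functions with sector-bounded uncertainties," *IEEE Control Syst. Lett.*, 2022.

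[8] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability margins of CBF-QP safety filters: Analysis and synthesis," arXiv:2604.04234, 2026.

[9] P. Mestres, S. S. Mousavi, P. Ong, and A. D. Ames, "Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins," arXiv:2607.21794, 2026.

[10] L. Brunke, S. Zhou, and A. P. Schoellig, "Preventing inactive CBF safety filters caused by invalid relative degree assumptions," preprint, 2024.

[11] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," *J. Geom. Mech.*, 2022; arXiv:2106.00215.

[12] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[13] F. Jean, "Control of nonholonomic systems and sub-Riemannian geometry," arXiv:1209.4387, 2012.

[14] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, 1972.

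[15] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh A*, 1989.

[16] A. F. Filippov, "On certain questions in the theory of optimal control," *SIAM J. Control*, 1962.

[17] H. Amann, "A note on degree theory for gradient mappings," *Proc. Amer. Math. Soc.*, 1982.
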